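# Initialization convergence: a short proof under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

## 1 Model & Algorithm

Theorem 1.1 of Hu (2021) bounds the misclassification error of a spectral initialization in the degree-corrected tensor block model. **That statement, labelled there as a conjecture, is false as printed** (Section 3). We give a short, self-contained proof of the same bound under an angular separation condition and either of two noise conditions. For binary data, we also determine exactly which fixed core tensors satisfy the bound.

There are $p$ nodes, with labels $z_j\in[r]$, $r\ge2$, and degree parameters $\theta_j\ge0$. The observation is $\mathcal Y=\mathcal X+\mathcal Z\in\mathbb R^{p\times p\times p}$, where
$$\mathcal X_{ijl}=\theta_i\theta_j\theta_l\,\mathcal S_{z_iz_jz_l},$$
the core $\mathcal S$ is symmetric, and the entries of $\mathcal Z$ are independent and centered. The parameter space is that of Hu (2021). For some $\beta>1$, the cluster sizes $p_u$ and the masses $m_u=\sum_{j:z_j=u}\theta_j^2$ satisfy
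$$\frac{p}{\beta r}\le p_u\le\frac{\beta p}{r},\qquad \frac{m_u}{p_u}\in[1-\delta,1+\delta],$$
and the core satisfies
$$0<\mathcal S_{uvw}\le\alpha,\qquad \Delta_{\min}=\min_{u\ne u'}\min_{v,w}|\mathcal S_{uvw}-\mathcal S_{u'vw}|>0 .$$

**Notations**

1. $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\bar\theta=\max_j\theta_j$. Projections are orthogonal. The letters $C,c$ denote positive absolute constants.
2. $X_k,Y_k,Z_k,\hat Y_k$ are mode-$k$ matricizations, and $X_{kj}$ is row $j$ of $X_k$. By symmetry, the least nonzero singular value $s$ of $X_k$ does not depend on $k$.
3. We have $X_{kj}=\theta_jF_{z_j}$, where $F_u=(\theta_i\theta_l\mathcal S_{uz_iz_l})_{i,l}$. Put $f_u=F_u/\|F_u\|$. The *angular gap* is $\eta=\min_{u\ne v}\|f_u-f_v\|$.
4. The loss is $L(\hat z,z)=\min_\pi\sum_{j:\pi(\hat z_j)\ne z_j}\theta_j^2$, where $\pi$ runs over permutations of $[r]$.
5. A variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$.

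> **Algorithm 1** (Hu, 2021). Input: $\mathcal Y$, $r$, and a relaxation factor $M>1$.
>
> 1. Let $\tilde P_k$ project onto $r$ leading left singular vectors of $Y_k$, for $k\in[3]$.
> 2. Let $\hat P_1$ project onto $r$ leading left singular vectors of $Y_1(\tilde P_2\otimes\tilde P_3)$. Define $\hat P_2,\hat P_3$ likewise.
> 3. Set $\hat{\mathcal Y}=\mathcal Y\times_1\hat P_1\times_2\hat P_2\times_3\hat P_3$. For a mode $k$, write $\hat Y_{kj}=d_jg_j$ with $d_j\ge0$ and $\|g_j\|=1$.
> 4. Return labels $\hat z$ and centroids $\hat x_1,\dots,\hat x_r$ whose cost $\sum_jd_j^2\|g_j-\hat x_{\hat z_j}\|^2$ is at most $M$ times the minimum.

As in Hu's proof, rows are normalized in the Euclidean norm and $\hat z$ comes from one mode. Our bounds hold for all three modes at once. Hu's algorithm ends with an unspecified average of the three assignments. With labels matched, any rule that keeps unanimous labels loses at most a factor of 3.

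For Bernoulli data with $\delta=o(1)$ and $\bar\theta=o(p/r)$, Hu (2021) claims that with probability at least $1-Ce^{-cp}$,
$$L(\hat z,z)\le C\frac{(2\beta^2+1)\beta^2r^2}{\Delta_{\min}^2p^2(1-\delta)^2}\left[\frac{16\alpha^2(1+M)}{\Delta_{\min}^2}+1\right]\bar\theta^3\alpha\,(p^{3/2}r+pr+r^3).\tag{1}$$

**Theorem 1.1 (Initialization convergence).** *Let $\delta\le1/2$ and $\eta\ge\Delta_{\min}/\alpha$. Assume one of the following.*

- **(A)** *The entries of $\mathcal Z$ have a common variance and are $\sigma$-sub-Gaussian with $\sigma^2=\bar\theta^3\alpha$.*
- **(B)** *The entries of $\mathcal Y$ are Bernoulli, and $s\ge54\,p\sqrt r$.*

*Then, with probability at least $1-7e^{-p}$,*
$$L(\hat z,z)\le C\,\frac{M\beta^3r^3\alpha^2}{\Delta_{\min}^4}\cdot\frac{\bar\theta^3\alpha}{\sqrt p},\tag{2}$$
*and consequently (1) holds.*

**Corollary 1 (Fixed core).** *Let the data be Bernoulli and $\delta\le1/2$. Fix $r,\beta,M,\alpha$ and a core $\mathcal S$ with entries in $(0,1]$. The following are equivalent.*

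1. *For all large $p$ and all admissible $(z,\theta)$, (1) holds with probability at least $1-7e^{-p}$.*
2. *No two slices $\mathcal S_{u\cdot\cdot}$ are proportional.*

*In that case $L(\hat z,z)=O(1/p)$ with the same probability, whereas (1) gives order $p^{-1/2}$ at best.*

**Remark 1.**

1. *The added hypotheses.* Hu's proof asserts $\eta\ge\Delta_{\min}/\alpha$ in its Section 2.4. In its Section 2.1 it takes the noise to be sub-Gaussian with parameter $\bar\theta^3\alpha$ and applies Proposition 1 of Han et al. (2020). The theory of Han et al. requires equal variances, as Zhou and Chen (2023) discuss. None of these properties follows from the Bernoulli model. Case (A) assumes just these properties, and case (B) treats binary data directly. We do not need $\bar\theta=o(p/r)$.

2. *Closest earlier work.* Hu and Wang (2023) introduced an angle gap for this model, related it to identifiability, and proved an initialization bound for i.i.d. sub-Gaussian noise. The angular correction is thus theirs. Their proof, like Hu's, combines the gap-free proposition of Han et al. with the counting argument in Lemma 6 of Gao et al. (2018). They treat binary data with a different initialization. Zhang and Xia (2018) and Kumar et al. (2025) obtain sharp estimation rates for i.i.d. noise under singular value conditions, which is the spirit of case (B).

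3. *What is simpler.* The main difficulty in the earlier route lies in the gap-free proposition, whose proof separates large from small singular values and uses subspace perturbation bounds. Here one quadratic inequality, (4), replaces that analysis. The only random quantities are two scalars, both controlled by one net of the sphere. The three-way partition of clusters in the counting argument is replaced by asking whether one map $[r]\to[r]$ is onto. We quote only textbook facts.

4. *Borrowed ideas.* Comparing the objective at the empirical and true projections is standard in principal component analysis (see Vu and Lei, 2013). The bound on $W\Pi$ below is a known truncated-SVD argument (see Zhang and Xia, 2018). The net bound for the tensor spectral norm is as in Tomioka and Suzuki (2014). Testing the $k$-means cost at the true centers follows Lei and Rinaldo (2015), Gao et al. (2018) and Hu (2021).

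5. *What is not claimed.* For Bernoulli data with $s<54p\sqrt r$, (1) can fail (Proposition 3.2), and we do not determine when it holds. With $\delta\le 1/2$, $\eta>0$ and no condition on $s$, Section 2.4 gives the weaker bound $L\le CM\beta^3r^2/(\Delta_{\min}\eta)^2$ with probability at least $1-e^{-p}$.

## 2 Proof of Theorem 1.1

Write $\varepsilon=\|\hat{\mathcal Y}-\mathcal X\|$. The noise enters only through
$$\nu=\max_{\|x\|=\|y\|=\|y'\|=1}\langle\mathcal Z,x\otimes y\otimes y'\rangle,\qquad \gamma=\max_k\big[\lambda_{\max}(Z_kZ_k^\top)-\lambda_{\min}(Z_kZ_k^\top)\big].$$
Contracting $\mathcal Z$ with two unit vectors leaves a vector of norm at most $\nu$. Summing squares over orthonormal bases gives, for all rank-$r$ projections $P,P'$ and unit vectors $x$,
$$\|Z_k(P\otimes P')\|\le r\nu,\qquad \|x^\top Z_k\|^2\le p\nu^2.\tag{3}$$
In particular, $\gamma\le p\nu^2$.

### 2.1 Estimation error

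**Lemma 2.1.** *Let $\tau=2r\nu+\sqrt{r\gamma}$. Then $\varepsilon\le7r\nu+6\tau$. If $s\ge4\tau$, then $\varepsilon\le13r\nu$.*

*Proof.* Let $Q$ project onto the span of the $r$ vectors $(\theta_j\mathbf 1\{z_j=u\})_j$. Then $X_k=QX_k=X_k(Q\otimes Q)$.

*First projection.* Put $R=(I-\tilde P_k)X_k$. Among rank-$r$ projections $P$, the norm $\|PY_k\|$ is largest at $\tilde P_k$. Expanding $\|QY_k\|^2\le\|\tilde P_kY_k\|^2$ gives
$$\|R\|^2\le-2\langle Z_k,R\rangle+\|\tilde P_kZ_k\|^2-\|QZ_k\|^2\le2r\nu\|R\|+r\gamma.\tag{4}$$
For the inner product we used $R=R(Q\otimes Q)$ and (3). For the difference we used that $\|PZ_k\|^2$ lies between $r\lambda_{\min}(Z_kZ_k^\top)$ and $r\lambda_{\max}(Z_kZ_k^\top)$. Solving (4) yields $\|R\|\le\tau$.

*Second projection.* Put $\Pi=\tilde P_2\otimes\tilde P_3$ and $W=(I-\hat P_1)X_1$. The optimality of $\hat P_1$ gives
$$\|(I-\hat P_1)Y_1\Pi\|\le\|(I-Q)Y_1\Pi\|\le\|Z_1\Pi\|\le r\nu .$$
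Subtracting the noise, we get $\|W\Pi\|\le2r\nu$.

Applying $\tilde P_2$ and $\tilde P_3$ one at a time shows that $\|X_1(I-\Pi)\|\le2\tau$. Hence $\|W\|\le2r\nu+2\tau$.

If $s\ge4\tau$, write $W=WX_1^+X_1$, where the pseudoinverse $X_1^+$ has operator norm $1/s$. Then $\|W(I-\Pi)\|\le2\tau\|W\|/s\le\|W\|/2$, so $\|W\|\le4r\nu$.

The same bounds hold in modes 2 and 3. Finally, (3) and the triangle inequality give
$$\varepsilon\le r\nu+\sum_{k=1}^3\|(I-\hat P_k)X_k\|.\qquad\square$$

### 2.2 Size of the noise

**Lemma 2.2.** *If the entries of $\mathcal Z$ are $\sigma$-sub-Gaussian, then $\nu\le9\sigma\sqrt p$ with probability at least $1-e^{-p}$. If they also have a common variance, then $\gamma\le C\sigma^2p^{3/2}$ with probability at least $1-6e^{-p}$.*

*Proof.* Take a $1/6$-net $N$ of the unit sphere of $\mathbb R^p$ with $|N|\le13^p$.

Moving the three maximizing vectors into $N$ changes the trilinear form by at most $\nu/2$. So $\nu$ is at most twice the maximum over $N^3$. Each value on $N^3$ is $\sigma$-sub-Gaussian, and therefore
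$$\mathbb P(\nu>9\sigma\sqrt p)\le13^{3p}e^{-81p/8}\le e^{-p}.$$

For the second claim we use Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8). For independent $\sigma$-sub-Gaussian variables $\xi_1,\dots,\xi_n$, it states that
$$\mathbb P\Big(\Big|\sum_i(\xi_i^2-\mathbb E\xi_i^2)\Big|>\sigma^2t\Big)\le2e^{-c\min(t^2/n,\,t)}.$$
Let $\sigma_0^2$ be the common variance, and put $A_k=Z_kZ_k^\top-\sigma_0^2p^2I$. For $x\in N$, apply the inequality to the $p^2$ coordinates of $x^\top Z_k$. It gives $|x^\top A_kx|\le C\sigma^2p^{3/2}$ outside an event of probability $2e^{-4p}$. A union bound over $x$ and $k$ costs at most $6e^{-p}$. Since $\|A_k\|_{\rm op}\le\frac32\max_{x\in N}|x^\top A_kx|$ and $\gamma\le2\max_k\|A_k\|_{\rm op}$, the claim follows. $\square$

### 2.3 From estimation error to misclassification

**Lemma 2.3.** *If $\delta\le1/2$ and $\eta>0$, then*
$$L(\hat z,z)\le\frac{CM\beta^3r\,\varepsilon^2}{p^2\Delta_{\min}^2\eta^2}.$$

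*Proof.* Every cluster has mass $m_u\ge p/(2\beta r)$. For fixed $u,w$, the $r$ positive numbers $\mathcal S_{uvw}$ are at least $\Delta_{\min}$ apart, by symmetry of $\mathcal S$. So at most one of them is below $\Delta_{\min}$, and
$$\|F_u\|^2=\sum_{v,w}m_vm_w\mathcal S_{uvw}^2\ge\Big(\frac p{2\beta r}\Big)^2r(r-1)\Delta_{\min}^2\ge\frac{p^2\Delta_{\min}^2}{8\beta^2}.\tag{5}$$
We will also use that, for unit vectors $x,y$ and scalars $a,b\ge0$,
$$a\|x-y\|\le\|ax-by\|+|a-b|\le2\|ax-by\|.\tag{6}$$

Let $T$ be the matrix with rows $T_j=d_j\hat x_{\hat z_j}$. The cost in Algorithm 1 is exactly $\|\hat Y_k-T\|^2$. By (6), the true labels with centroids $f_u$ have cost at most $4\varepsilon^2$. Thus
$$\|X_k-T\|\le(1+2\sqrt M)\,\varepsilon\le3\sqrt M\,\varepsilon .$$

Write $\hat x_u$ as a nonnegative multiple of a unit vector $y_u$, and let $f_{\phi(u)}$ be a true direction nearest to $y_u$. If $\phi(\hat z_j)\ne z_j$, then $\|f_{z_j}-y_{\hat z_j}\|\ge\eta/2$. By (6), this forces
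$$\|X_{kj}-T_j\|\ge\theta_j\|F_{z_j}\|\,\eta/4 .$$
Squaring, summing and using (5), we obtain
$$\omega:=\sum_{j:\phi(\hat z_j)\ne z_j}\theta_j^2\le\frac{CM\beta^2\varepsilon^2}{p^2\Delta_{\min}^2\eta^2}.$$

If $\phi$ is onto, it is a permutation and $L\le\omega$. Otherwise $\phi$ misses a whole true cluster, so $\omega\ge p/(2\beta r)$ and $L\le\sum_j\theta_j^2\le3p/2\le3\beta r\,\omega$. Either way $L\le3\beta r\,\omega$. $\square$

### 2.4 Assembling the bounds

*Proof of Theorem 1.1.* We first show that, with probability at least $1-7e^{-p}$,
$$\varepsilon^2\le C\bar\theta^3\alpha\,r^2p^{3/2}.\tag{7}$$

In case (A), Lemmas 2.1 and 2.2 give $\varepsilon^2\le C\sigma^2(pr^2+p^{3/2}r)$, which implies (7).

For Bernoulli data, Hoeffding's lemma allows $\sigma=1/2$. So with probability at least $1-e^{-p}$ we have $\nu\le4.5\sqrt p$. Since $\gamma\le p\nu^2$ and $r\le p$, it follows that
$$\tau\le3\nu\sqrt{rp}\le13.5\,p\sqrt r .$$
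Lemma 2.1 now gives $\varepsilon^2\le Cp^2r$, and Lemma 2.3 turns this into the bound in Remark 1.5. In case (B) we also have $s\ge4\tau$, so Lemma 2.1 gives
$$\varepsilon^2\le Cpr^2.\tag{8}$$
Moreover $p\le s\le\|\mathcal X\|\le p^{3/2}\bar\theta^3\alpha$, so $\bar\theta^3\alpha\sqrt p\ge1$. Hence (8) implies (7).

Substituting (7) and $\eta\ge\Delta_{\min}/\alpha$ into Lemma 2.3 proves (2). To get (1), note that its right side is at least $32C\,M\beta^4r^3\alpha^2\,\bar\theta^3\alpha/(\Delta_{\min}^4\sqrt p)$. $\square$

*Proof of Corollary 1.* Normalize the $r$ vectors defining $Q$. In this orthonormal basis, $\mathcal X$ has entries $\sqrt{m_um_vm_w}\,\mathcal S_{uvw}$. Hence $s\ge(p/(2\beta r))^{3/2}s_0$, where $s_0$ is the least nonzero singular value of the matricized core. So (B) holds for large $p$, and (8) applies.

Suppose no two slices are proportional. Then $\eta$ is a positive continuous function of $(m_u/p)_u$ on the compact set $[1/(2\beta r),\,3\beta/(2r)]^r$, so it is bounded away from zero. Lemma 2.3 and (8) give $L=O(1/p)$. Since $\bar\theta^2\ge1/2$, the right side of (1) is at least a constant times $p^{-1/2}$. Thus (1) holds for large $p$.

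The converse is Proposition 3.1. $\square$

## 3 Counterexamples to the statement in Hu (2021)

Both examples satisfy all the hypotheses printed in Hu (2021), with $\beta$ and $M$ fixed. The first shows that Theorem 1.1 fails if the angular condition is deleted. It is an instance of the non-identifiability described by Hu and Wang (2023).

**Proposition 3.1.** *Fix a core with entries in $(0,1]$, $\Delta_{\min}>0$ and two proportional slices. For every estimator and every large multiple $p$ of $r$, there is an admissible Bernoulli model in which (1) fails with probability at least $1/2$.*

One such core is $\mathcal S=a\otimes a\otimes a$ with $a=(1/2,1)$, for which $\Delta_{\min}=1/8$.

*Proof.* Say $\mathcal S_{u\cdot\cdot}=t\,\mathcal S_{v\cdot\cdot}$ with $0<t<1$. In the first model, take equal clusters, $\theta\equiv1$ and $z_1=u$. In the second, change only node 1, giving it label $v$ and degree parameter $t$.

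Both models are admissible for large $p$, with $\delta=O(1/p)$. By symmetry of $\mathcal S$ they have the same $\mathcal X$, and so the same distribution. Their partitions differ, so in one of them the estimator returns a wrong partition with probability at least $1/2$. Its loss is then at least $t^2$, while the right side of (1) is $O(p^{-1/2})$. $\square$

The second example shows that the angular condition alone does not repair the statement.

**Proposition 3.2.** *There are admissible Bernoulli models with $\eta\ge\Delta_{\min}/\alpha$ in which Algorithm 1 violates (1) with probability at least $\exp(-O(p^{17/20}))$. For large $p$, this exceeds $Ce^{-cp}$.*

*Proof.* Let $4\mid p$, $r=2$, $\theta\equiv1$ and $q=p^{-7/5}$, and take two equal clusters. Set $\mathcal S_{uvw}=q$ when $u+v+w$ is odd, and $\mathcal S_{uvw}=2q$ otherwise. Then $\Delta_{\min}=q$, $\alpha=2q$ and $\eta^2=2/5>(\Delta_{\min}/\alpha)^2$. The right side of (1) is $O(p^{9/10})$.

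Fix disjoint node sets $B_1,B_2$ of size $n=\lceil p^{1/4}\rceil$, and consider two independent events.

- $E_1$: among the entries with an index in $B_1\cup B_2$, exactly those in $B_1^3\cup B_2^3$ equal 1. Its probability is at least $q^{2n^3}(1-2q)^{6np^2}=\exp(-O(p^{17/20}))$.
- $E_2$: every matricization of the remaining subtensor has row sums at most $4p^{3/5}$ and column sums at most 5. Its probability tends to 1. Indeed, Chernoff's bound handles the $3p$ rows, and each of the $3p^2$ columns fails with probability at most $(2qp)^6/6!\le p^{-12/5}$.

On $E_1\cap E_2$, each $Y_k$ is block diagonal after reordering. Two blocks are all-ones matrices with squared singular value $n^3\ge p^{3/4}$. The rest has squared operator norm at most the largest row sum times the largest column sum, hence at most $20p^{3/5}$. For large $p$, both $\tilde P_k$ and $\hat P_k$ therefore project onto the span of $\mathbf 1_{B_1}$ and $\mathbf 1_{B_2}$, and
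$$\hat{\mathcal Y}=\mathbf 1_{B_1}^{\otimes3}+\mathbf 1_{B_2}^{\otimes3}.$$

This tensor does not depend on $z$, so neither does the conditional law of $\hat z$. Choose two balanced assignments whose clusters meet in four sets of size $p/4$. Every labelling has loss at least $p/4$ against one of them. So for one of the two, $L\ge p/4$ with conditional probability at least $1/2$, and this violates (1) for large $p$. $\square$
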